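# Mixed Membership Graph Clustering from Small Query Blocks: The Query–Computation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systematic edge query learns a mixed membership model with $K$ clusters from blocks of queried node pairs. Its existing guarantees need at least $K$ nodes per block. Ibrahim and Fu asked whether smaller blocks can be used, and at what price in queries and computation. This work determines the price for a random cluster interaction matrix. We give a tensor algorithm that learns this matrix from disjoint blocks of only $O(\sqrt{\log K})$ nodes, using $K^{O(\sqrt{\log K})}$ queries and time. The exponent is optimal up to a constant factor in two senses. For blocks of at most $c\log K$ nodes, no estimator does better. For blocks of up to $K^{1-\delta}$ nodes, no statistical query algorithm does better, even with $\exp(K^{c})$ calls. Yet with unrestricted computation, polynomially many blocks of $O(\log K)$ nodes recover both the matrix and the memberships. Thus, for disjoint blocks, the requirement of about $K$ nodes per block is a computational barrier rather than a statistical one.

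## 1. Introduction

Graph clustering often has to work with a small part of the graph, since each edge must be bought from an annotator or measured in a survey. Ibrahim and Fu [1] showed that mixed memberships can be learned from *systematic* queries. They split $N$ nodes into $L$ groups, query a few blocks of the adjacency matrix, and stitch the singular subspaces of these blocks. Every block must have rank $K$, so their query principle requires $N/L\ge K$.

Their paper closes by asking whether $N/L<K$ can be allowed, perhaps through tensor decomposition of third-order block statistics. They anticipated that polynomial-time algorithms might be lost, and asked for the trade-off between queries and computation. The difficulty is that a small block sees only a vanishing fraction of the clusters, which leaves no common subspace to stitch.

**Contributions.** We answer this question for disjoint blocks of size $n=N/L$ and a random interaction matrix.

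- **A tensor algorithm for very small blocks.** Blocks of size $O(\sqrt{\log K})$ suffice to learn the interaction matrix with $K^{O(\sqrt{\log K})}$ queries and time (Theorem 1).
- **Matching lower bounds.** The cost $K^{\Omega(\sqrt{\log K})}$ is unavoidable for statistical query (SQ) algorithms whenever $n\le K^{1-\delta}$. It is unavoidable for all estimators when $n\le c\log K$ (Theorem 2).
- **A statistical–computational gap.** For $n\ge C\log K$, polynomially many blocks determine the matrix and the memberships to any fixed accuracy (Theorem 3).

The numbers of blocks needed to learn the matrix are summarized below.

| Block size | Unrestricted computation | Restricted computation |
|---|---|---|
| $C\sqrt{\log K}\le n\le c\log K$ | $K^{\Theta(\sqrt{\log K})}$ | $K^{\Theta(\sqrt{\log K})}$ for SQ |
| $C\log K\le n\le K^{1-\delta}$ | at most $K^7$ | $K^{\Theta(\sqrt{\log K})}$ for SQ |
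| $n\ge CK\log K$ | one | one, in polynomial time |

**Notation.** $[K]=\{1,\dots,K\}$, $e_k$ is a unit vector, and $\Pi$ is a permutation matrix. $\|X\|_{\max}$ is the largest absolute entry of $X$, and $\sigma_{\min}(X)$ is the $K$th singular value of a matrix with $K$ columns. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Throughout, $K$ is large, and "w.h.p." means with probability $1-o(1)$ as $K\to\infty$. Constants may depend on the fixed model parameters and on $\epsilon,\delta$.

## 2. Problem Statement

Node $i$ has a membership vector $m_i$ in the probability simplex of $\mathbb R^K$. Given $M=[m_1,\dots,m_N]$ and a symmetric $B\in[0,1]^{K\times K}$, the edges are independent with
$$A_{ij}\sim{\sf Bernoulli}(m_i^\top Bm_j),\qquad i<j.$$
This is the mixed membership stochastic block model [2]. The nodes are split into $L$ groups of size $n$, and all pairs inside each group are queried. We call the resulting graphs *blocks*.

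**Assumption 1.** The $m_i$ are independent ${\sf Dir}(\alpha/K,\dots,\alpha/K)$ vectors, where $\alpha\ge0$ is fixed and $\alpha=0$ means uniform single membership. The entries $B_{ab}$, $a\le b$, are independent of each other and of $M$. Off-diagonal entries are uniform on an interval $I_0$, and diagonal entries are uniform on an interval $I_1$. Both are fixed subintervals of $[0,1]$ of positive length. The values $K,\alpha,I_0,I_1$ are known.

The balanced synthetic model of [1] is the case $\alpha=1$, $I_0=[0,\eta]$, $I_1=[0.8,1]$. Let $\mu$ and $\sigma^2$ be the mean and variance of $B_{12}$, and put
$$Q=B-\mu\mathbf 1\mathbf 1^\top,\qquad Y_{ij}=A_{ij}-\mu,\qquad \Delta=\mathbb E|B_{12}-\mu|.$$
Given $B$, the blocks are independent with a common law $P_B$. We measure errors by
$$d_\infty(\widehat B,B)=\min_\Pi\|\widehat B-\Pi B\Pi^\top\|_{\max},\qquad d_1(\widehat B,B)=\min_\Pi\frac1{K^2}\sum_{a,b}|(\widehat B-\Pi B\Pi^\top)_{ab}|,$$
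and ${\rm err}(\widehat M)=\min_\Pi\frac1N\sum_i\|\widehat m_i-\Pi m_i\|_1$. The constant guess $\mu$ achieves $d_1=\Delta+o(1)$ without any data.

**Definition 1** ([3, 4]). An *SQ algorithm* with tolerance $\tau$ accesses the blocks only through adaptive calls. In each call it names a function $f$ from graphs on $n$ nodes to $[-1,1]$. It receives some number within $\tau$ of $\mathbb E_{P_B}f$.

Averaging over $L$ blocks corresponds to $\tau\approx L^{-1/2}$. The model covers moment and tensor methods of every order, as well as EM and gradient iterations over blocks. The function $f$ need not be efficiently computable.

### 2.1 Motivating Examples

- **Crowdclustering.** An annotator can compare only a small batch of items, while the number of categories may be much larger.
- **Network surveys.** Ties are recorded within many classrooms or villages, and nobody is compared with people at another site.

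### 2.2 Prior Work

Stitching methods [1, 5] need overlaps at least as large as the rank. The tensor method of Anandkumar, Ge, Hsu and Kakade [6] uses one network with more nodes than clusters. For single membership, generic identifiability was proved from $O(K^4)$ nodes by Allman, Matias and Rhodes [7], and from $2K$ nodes by Celisse, Daudin and Pierre [8]. Grzesik, Král' and Pikhurko [9] identify every such model from $4K^2-K$ nodes. McGregor and Sengupta [10] reconstruct a random graph from noisy subgraphs by aligning samples that overlap. Computational thresholds for one large network are studied in [11, 12]. These works do not give the cost of learning from many small blocks.

Several ingredients below are borrowed. The three-star tensor and its Dirichlet correction come from [6]. Subgraph counts as vertex signatures come from graph matching [13, 14]. Tensor powers are used to improve conditioning in [15]. Our concentration lemma builds on Bourgain's randomization method, as presented in [16, Ch. 10].

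## 3. Proposed Approach

### 3.1 Main Idea

The following intuition explains the exponent. Attach a pattern with $s$ further nodes to a node of cluster $a$. The frequency of the pattern depends on $a$, but only at scale $K^{-\Theta(s)}$, so measuring it takes $K^{\Theta(s)}$ blocks. There are $2^{\Theta(s^2)}$ patterns of this size.

When $s$ is a large multiple of $\sqrt{\log K}$, there are enough patterns to give the clusters linearly independent signatures. When $s$ is a small multiple of $\sqrt{\log K}$, all pattern frequencies together carry far too few bits to describe $B$. The main work in the lower bound is to show that an arbitrary statistic of a much larger block reveals almost nothing more.

### 3.2 Algorithm Design

For a graph $H$ on $[s]$, let $H^\bullet$ be $H$ with a root $0$ joined to vertex $1$. Define $x_H\in[-1,1]^K$ by
$$x_H(a)=\mathbb E_{m_1,\dots,m_s}\prod_{ij\in H^\bullet}m_i^\top Qm_j,\qquad m_0=e_a,$$
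and put $x_\emptyset=\mathbf 1$. For a tuple $\mathbf H=(H_1,\dots,H_j)$, let $x_{\mathbf H}$ be the entrywise product of the $x_{H_l}$. Given a family $\mathcal H$, let $V$ have the rows $x_{\mathbf H}^\top$, $\mathbf H\in(\mathcal H\cup\{\emptyset\})^9$.

**Lemma 1.** One can construct in polynomial time a family $\mathcal H$ of $K$ graphs on $s=O(\sqrt{\log K})$ vertices such that $\sigma_{\min}(V)\ge K^{-10s}$ w.h.p.

Gluing $H_1^\bullet,\dots,H_j^\bullet$ at their roots gives a *star*. Joining the roots of two stars gives a *double star*. Given $B$, the products of the $Y_{ij}$ over their edges have the means
$$\mathbb E\prod_l\langle m,x_{H_l}\rangle\qquad\text{and}\qquad \mathbb E\Big[\prod_l\langle m,x_{H_l}\rangle\; m^\top Qm'\;\prod_l\langle m',x_{H'_l}\rangle\Big].\tag{1}$$

**Algorithm 1.**

1. Estimate (1) by averaging over blocks, for stars with at most 27 branches and double stars with at most 9 branches per side.
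2. Draw a standard Gaussian vector $\theta$. Remove the Dirichlet mixing as in Appendix B.2, to estimate
$$\Gamma_1=V\mathbf 1,\quad \Gamma_2=VV^\top,\quad \Gamma_3=V\,{\rm Diag}(V^\top\theta)V^\top,\quad \Gamma_4=VQV^\top.$$
3. From the top $K$ eigenpairs of $\Gamma_2$, form $W$ with $W^\top\Gamma_2W=I_K$.
4. Let the columns of $O$ be the unit eigenvectors of $W^\top\Gamma_3W$, signed so that $O^\top W^\top\Gamma_1\ge0$.
5. Return $\widehat B=\mu\mathbf 1\mathbf 1^\top+O^\top W^\top\Gamma_4WO$, clipped to $[0,1]$.

### 3.3 Performance Analysis

All results are under Assumption 1.

**Theorem 1 (Upper bound).** There is $C$ such that, if $n\ge C\sqrt{\log K}$ and $L\ge K^{C\sqrt{\log K}}$, Algorithm 1 achieves $d_\infty(\widehat B,B)\le1/K$ w.h.p. It needs $K^{O(\sqrt{\log K})}$ time. It is also an SQ algorithm with $K^{O(1)}$ calls of tolerance $K^{-C\sqrt{\log K}}$.

**Theorem 2 (Matching lower bounds).** For every $\delta\in(0,1)$ there is $c>0$ such that the following hold.

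(a) Let $n\le K^{1-\delta}$. Any SQ algorithm with at most $\exp(K^c)$ calls of tolerance $\tau\ge K^{-c\sqrt{\log K}}$ can be given valid answers for which, w.h.p.,
$$d_1(\widehat B,B)\ge\Delta-o(1).$$
If it instead outputs a rule mapping a block to membership vectors, the rule's expected $\ell_1$ error per node is at least $\Delta/(2(1+\alpha)^2)-o(1)$, under every permutation of the clusters.

(b) Let $n\le c\log K$ and $L\le K^{c\sqrt{\log K}}$. Every estimator, whatever its running time, has $d_1(\widehat B,B)\ge\Delta-o(1)$ w.h.p.

A constant factor in the exponent therefore separates accurate recovery of every entry from doing no better than the constant guess. The next theorem shows that the obstruction in (a) is computational.

**Theorem 3 (Memberships and the gap).** For every $\epsilon>0$ there is $C$ such that the following hold w.h.p. for $n\ge C\log K$.

(a) If $L\ge K^{C\sqrt{\log K}}$, then ${\rm err}(\widehat M)\le\epsilon$ is achieved in time $NK^{O(\log K)}$.

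(b) If $L\ge K^7$, an estimator with unrestricted running time achieves $d_\infty(\widehat B,B)\le\epsilon$ and ${\rm err}(\widehat M)\le\epsilon$.

Finally, the barrier disappears if some nodes may take part in more than $K$ queries.

**Proposition 1.** For every $\epsilon>0$ there is $C$ such that the following are achieved w.h.p. in polynomial time.

(a) One block with $n\ge CK\log K$ gives $d_\infty(\widehat B,B)\le\epsilon$.

(b) If $N\ge CK\log K$, comparing every node with the same $\lceil C\log K\rceil$ hub nodes gives ${\rm err}(\widehat M)\le\epsilon$.

**Remark 1.** By Proposition 1(a), the range $K^{1-\delta}$ in Theorem 2(a) extends essentially up to the point where efficient learning begins.

**Remark 2.** The banded pattern used in the real-data experiments of [1] contains the diagonal blocks, so Theorems 1 and 3 apply to it. Theorem 2(a) applies to SQ methods whose statistics use windows of at most $K^{1-\delta}$ nodes along the band. Theorem 2(b) is proved only for disjoint blocks.

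## 4. Conclusion

Blocks far smaller than the number of clusters can be used, and a tensor method does the job. Its cost, $\exp(\Theta(\log^{3/2}K))$, is optimal among SQ methods for all block sizes from $C\sqrt{\log K}$ to $K^{1-\delta}$. The results are asymptotic, and the constants are not practical. It remains open to find the constant in the exponent and to extend Theorem 2(a) beyond the SQ model.

## References

[1] S. Ibrahim and X. Fu, "Mixed membership graph clustering via systematic edge query," arXiv:2011.12988.

[2] E. Airoldi, D. Blei, S. Fienberg and E. Xing, "Mixed membership stochastic blockmodels," *JMLR*, 2008.

[3] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[4] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, 2017.

[5] R. Zheng and M. Tang, "Chain-linked multiple matrix integration via embedding alignment," arXiv:2412.02791.

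[6] A. Anandkumar, R. Ge, D. Hsu and S. Kakade, "A tensor approach to learning mixed membership community models," *JMLR*, 2014.

[7] E. Allman, C. Matias and J. Rhodes, "Parameter identifiability in a class of random graph mixture models," arXiv:1006.0826.

[8] A. Celisse, J.-J. Daudin and L. Pierre, "Consistency of maximum-likelihood and variational estimators in the stochastic block model," arXiv:1105.3288.

[9] A. Grzesik, D. Král' and O. Pikhurko, "Forcing generalized quasirandom graphs efficiently," arXiv:2303.04041.

[10] A. McGregor and R. Sengupta, "Graph reconstruction from noisy random subgraphs," arXiv:2405.04261.

[11] S. Hopkins and D. Steurer, "Bayesian estimation from few samples: community detection and related problems," arXiv:1710.00264.

[12] B. Chin, E. Mossel, Y. Sohn and A. Wein, "Stochastic block models with many communities and the Kesten–Stigum bound," arXiv:2503.03047.

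[13] B. Barak, C.-N. Chou, Z. Lei, T. Schramm and Y. Sheng, "(Nearly) efficient algorithms for the graph matching problem on correlated random graphs," *NeurIPS*, 2019.

[14] C. Mao, Y. Wu, J. Xu and S. Yu, "Random graph matching at Otter's threshold via counting chandeliers," *STOC*, 2023.

[15] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan, "Smoothed analysis of tensor decompositions," *STOC*, 2014.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] D. Blackwell and J. MacQueen, "Ferguson distributions via Pólya urn schemes," *Ann. Statist.*, 1973.

[18] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[19] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

## Appendix A. Preliminaries

**The urn.** Give each ordered pair $(i,j)$ a label $Z_{ij}\in[K]$ drawn from $m_i$, and let $A_{ij}\sim{\sf Bernoulli}(B_{Z_{ij}Z_{ji}})$. This produces the same model.

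After $m_i$ is integrated out, the draws of node $i$ can be generated by seating them at *tables* [17]. The first draw opens a table. Draw $j+1$ opens a new table with probability $\alpha/(\alpha+j)$, and otherwise joins a uniformly chosen earlier draw. Each table gets an independent uniform label. Hence
$$\mathbb E\prod_{l=1}^j\langle m,u_l\rangle=\sum_{\mathcal P}w(\mathcal P)\prod_{J\in\mathcal P}\Big(\frac1K\sum_a\prod_{l\in J}u_l(a)\Big),\tag{2}$$
where $w$ is a probability law on partitions of $[j]$. The one-table partition has probability at least $(1+\alpha)^{-j}$.

**Large and small coordinates.** The size-biased law of $m(k)$ is ${\sf Beta}(1+\alpha/K,\alpha-\alpha/K)$, read as the point mass at $1$ if $\alpha=0$. So, for fixed $\gamma\in(0,1)$,
$$\Pr(m(k)\ge1-\gamma)\ge\frac{\gamma^\alpha-o(1)}K,\qquad \mathbb E\sum_{k:\,m(k)<\gamma}m(k)=1-(1-\gamma)^\alpha+o(1).\tag{3}$$

**Second moments.** By (2), $\Sigma:=\mathbb E\,mm^\top=(I/K+\alpha\mathbf 1\mathbf 1^\top/K^2)/(1+\alpha)$. Hoeffding's inequality gives $\|Q\mathbf 1\|_\infty=o(K)$ and $\|Q^2/K-\sigma^2I\|_{\max}=o(1)$ w.h.p. With $\kappa=\sigma^2/(1+\alpha)$, it follows that, entrywise,
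$$Q\Sigma Q=\kappa I+o(1),\qquad (1+\alpha)^2K^2\,\Sigma Q\Sigma=Q+o(1).\tag{4}$$

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

**The family.** Let $d_0=\lfloor\epsilon_0\log K\rfloor$ for a small constant $\epsilon_0$. Let $s$ be the least odd integer above $C_1\sqrt{\log K}$, with $C_1$ large in terms of $\epsilon_0$.

Fix two edge-disjoint Hamiltonian paths on $[s]$. Form $H$ from the first path and any $d_0$ edges outside both paths. Then add the subset of the second path that makes every degree in $H^\bullet$ odd. This subset exists because $s+1$ is even.

There are at least $(s^2/3d_0)^{d_0}\ge K^2$ such graphs, and $s\cdot s!=K^{o(1)}$. So we can select $K$ of them that are pairwise non-isomorphic and have the same number $d\le2\epsilon_0\log K$ of edges. They are connected and form $\mathcal H$. Enumeration takes time $2^{O(s^2)}=K^{O(1)}$.

**Dual vectors.** Put
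$$y_H(b)=\sum_{\psi}\prod_{ij\in H^\bullet}Q_{\psi(i)\psi(j)},$$
where $\psi$ ranges over injections $\{0,\dots,s\}\to[K]$ with $\psi(0)=b$.

By the urn, $x_H(a)$ is the average of $\prod Q$ over a random splitting of each non-root vertex into tables with uniform labels. Let $w_H\ge(1+\alpha)^{-2d-1}$ be the probability that no vertex splits. Set $\lambda_H=w_H\,{\rm aut}(H^\bullet)\,\sigma^{2d+2}$, where automorphisms fix the root. For small $\epsilon_0$ we have $K^{-1/100}\le\lambda_H\le K^{o(1)}$.

Fix $a,b$ and write $\xi_H=x_H(a)y_H(b)$. We claim that, over the randomness of $B$ and for $H\ne H'$,
$$\mathbb E\xi_H^2\le K^{o(1)},\quad |\mathbb E\xi_H-\delta_{ab}\lambda_H|\le K^{-1/2+o(1)},\quad |\mathbb E\xi_H\xi_{H'}-\delta_{ab}\lambda_H\lambda_{H'}|\le K^{-1/2+o(1)}.\tag{5}$$

Expand the four factors of $\xi_H\xi_{H'}$, allowing $H=H'$ for now, and condition on the two splittings. Each split vertex has a piece of odd degree. Call one such piece *principal* and the other pieces *extra*. Unsplit non-root vertices, including those of the $y$ factors, are also principal. There are $4s$ principal vertices and at most $4d+2$ extra ones. The expansion is $K^{-2s}$ times a sum over the principal labels, averaged over the extra labels.

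Group the principal labelings by their pattern of equalities among themselves and with $a,b$. There are at most $(4s+2)^{4s}=K^{o(1)}$ patterns. Suppose a pattern has $f$ labels outside $\{a,b\}$, of which $j$ are used once. Then $f\le2s+j/2$.

If a label is carried by a single vertex and that vertex has odd degree, the expectation vanishes. Indeed, flipping the off-diagonal signs in that row and column of $Q$ preserves the law and negates the product. So each of the $j$ labels must also be drawn by an extra vertex. The pattern therefore contributes at most
$$K^{f-2s}\big((4d+2)/K\big)^j\le\big((4d+2)/\sqrt K\big)^j .$$
This proves the first bound in (5). It also shows that, up to an error $K^{-1/2+o(1)}$, only patterns with $j=0$ and $f=2s$ matter. In these, the principal vertices are perfectly paired by labels outside $\{a,b\}$. At a further cost of $K^{-1+o(1)}$, we may assume that the extra labels are distinct and new.

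Now let $H\ne H'$ and consider a nonzero term of this kind. Each vertex $i$ of the factor $y_H$ has its partner $i'$ in another factor, because $\psi$ is injective. For every edge $ij$ of $H$, the entry $Q_{\psi(i)\psi(j)}$ must occur again, so $i'j'$ is an edge. By connectivity, all partners lie in one factor. That factor has $s$ principal vertices and $d$ non-root edges, so its graph is isomorphic to $H$. It is therefore $x_H(a)$.

The entry $Q_{b\psi(1)}$ must also occur again. This forces $a=b$ and makes $1'$ carry the root edge. So the factor is unsplit and $i\mapsto i'$ is a rooted automorphism. The same holds for $H'$. These terms sum to $\delta_{ab}\lambda_H\lambda_{H'}(1-O(s^2/K))$, which proves the third bound. The same argument with two factors proves the second.

**Conditioning.** Let
$$G_{ab}=\frac1K\sum_{H\in\mathcal H}\frac{x_H(a)y_H(b)}{\lambda_H}.$$
By (5), $\|G_{ab}-\delta_{ab}\|_2\le K^{-0.24+o(1)}$. A polynomial $F$ of degree $k$ on a convex body, with the uniform measure, satisfies $\|F\|_{30}\le C_0^k\|F\|_2$ for an absolute constant $C_0$ [18]. Here $k\le2d+2$, so for small $\epsilon_0$ we get $\|G_{ab}-\delta_{ab}\|_{30}\le K^{-1/5}$. By Markov's inequality and a union bound, $\|G-I\|_{\max}\le K^{-1/8}$ with probability at least $1-K^{-1/4}$.

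The entrywise ninth power of $G$ is then within $O(K^{-1/8})$ of $I$ in operator norm. This power equals $V^\top V'$, where column $b$ of $V'$ is the ninth tensor power of $(y_H(b)/K\lambda_H)_{H\in\mathcal H}$, padded with zeros. The operator norm of $V'$ is at most $K^{9s+1}$. Hence $\sigma_{\min}(V)\ge K^{-10s}$. ∎

### B.2 Analysis of Algorithm 1

Every star and double star fits in a block of $27s+1$ nodes.

Apply (2) at the root of a star. The one-table term is a fixed positive multiple of $K^{-1}\mathbf 1^\top x_{\mathbf H}$, and all other terms involve shorter tuples. By induction, $K^{-1}\mathbf 1^\top x_{\mathbf H}$ is a polynomial in the star means. Applying (2) at both roots of a double star similarly expresses $K^{-2}x_{\mathbf H}^\top Qx_{\mathbf H'}$ as a polynomial in the means (1). These polynomials depend only on $\alpha$, and their arguments lie in $[-1,1]$. Therefore accuracy $\tau$ in Step 1 gives accuracy $\tau K^{O(1)}$ in Step 2.

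With exact inputs, $O=W^\top V$ is orthogonal, and
$$W^\top\Gamma_3W=O\,{\rm Diag}(V^\top\theta)O^\top,\qquad W^\top\Gamma_1=O\mathbf 1,\qquad W^\top\Gamma_4W=OQO^\top.$$
Write $\varsigma=\sigma_{\min}(V)$. The difference of two entries of $V^\top\theta$ is Gaussian with standard deviation at least $\varsigma$. So w.h.p. all eigenvalue gaps exceed $\varsigma K^{-3}$, and the algorithm returns $B$ up to a permutation.

With inexact inputs, Weyl's inequality bounds the operator norm of $W$ by $2/\varsigma$. Then $W^\top V$ is within $\tau K^{O(1)}/\varsigma^2$ of its orthogonal polar factor. The three identities above hold for that factor up to an error $\tau K^{O(s)}$. By the Davis–Kahan theorem, the final error is also $\tau K^{O(s)}$.

It suffices to take $\tau=K^{-C's}$ for a large constant $C'$. There are $K^{O(1)}$ means, so Hoeffding's inequality gives this accuracy from $K^{O(s)}$ blocks. Further blocks can be ignored. ∎

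## Appendix C. Proof of Theorem 2

We construct a short *sketch* of $B$ from which every call can be answered.

### C.1 A Concentration Lemma

For a function $h$ of independent coordinates, write $h=\sum_Sh_S$ for its Hoeffding decomposition, and put $h^{=v}=\sum_{|S|=v}h_S$.

**Lemma 2.** Let $h=\mathbb E_Zg_Z$, where $g_Z$ depends only on the coordinates in a set $\Lambda(Z)$. Suppose that $\Pr(S\subseteq\Lambda(Z))\le p^{|S|}$ for all $S$. Then, for every even $q\ge2$,
$$\|h^{=v}\|_q\le(8q^{3/2}p^{1/2})^v\max_Z\|g_Z\|_q.$$

*Proof.* Let $\zeta_a$ be independent random signs and $\zeta^S=\prod_{a\in S}\zeta_a$. Symmetrization and then hypercontractivity in $\zeta$ [16, Chs. 9–10] give
$$\|h^{=v}\|_q\le2^v\Big\|\sum_{|S|=v}\zeta^Sh_S\Big\|_q\le(2\sqrt q)^v\Big\|\sum_{|S|=v}h_S^2\Big\|_{q/2}^{1/2}.$$
The component $(g_Z)_S$ vanishes unless $S\subseteq\Lambda(Z)$. So $h_S^2\le p^v\,\mathbb E_Z(g_Z)_S^2$ by Cauchy–Schwarz. By Minkowski's inequality, it remains to show that every $g$ satisfies
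$$\Big\|\sum_{|S|=v}g_S^2\Big\|_{q/2}\le t^{-2v}\|g\|_q^2,\qquad t=\frac1{4q}.\tag{6}$$

Let $\varphi(x)=(1+x)^q-1-qx$. We check that $\varphi(-tx)\le\varphi(x)$ for all real $x$.

- For $x\ge0$, this holds because $\varphi$ has nonnegative coefficients.
- For $x=-y$ with $0\le y\le4$, we have $\varphi(ty)\le e^{y/4}-1-y/4\le y^2/16$. Bernoulli's inequality gives $\varphi(-y)\ge qy^2/2$.
- For $x=-y$ with $y>4$, it follows from $1+ty\le y-1$.

Hence $\|a-tX\|_q\le\|a+X\|_q$ for every constant $a$ and mean-zero $X$. The same holds with $+t$, by convexity. Applying this one coordinate at a time gives $\|\sum_St^{|S|}\zeta^Sg_S\|_q\le\|g\|_q$ for each fixed $\zeta$. Parseval's identity gives
$$t^{2v}\sum_{|S|=v}g_S^2\le\mathbb E_\zeta\Big(\sum_St^{|S|}\zeta^Sg_S\Big)^2,$$
and (6) follows by Minkowski's inequality. ∎

### C.2 The Sketch

Let $n\le K^{1-\delta}$. Let $Z$ be the urn configuration of one block, and let $\Lambda(Z)$ be its set of labels. The number of tables is a sum of independent Bernoulli variables with mean at most $n(1+\alpha+\alpha\log n)\le pK$, where $p=K^{-\delta/2}$. Its $v$th factorial moment is thus at most $(pK)^v$. Consequently,
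$$\Pr(S\subseteq\Lambda(Z))\le p^{|S|},\qquad \Pr(\text{at least }u\text{ tables have labels in }S)\le(|S|p)^u.\tag{7}$$

Put $r=\lfloor c_1\sqrt{\log K}\rfloor$ and $u=\lceil20r/\delta\rceil$. Choose $c_1>0$ so small that $2^{u^2+5r^2}\le K^{\delta/60}$. Let $q$ be the largest even integer below $K^{\delta/24}$.

For $|f|\le1$, let $g_Z(B)=\mathbb E[f(A)\mid Z,B]$ and $h(B)=\mathbb E_{P_B}f=\mathbb E_Zg_Z(B)$. Decompose $h=\sum_Eh_E$ over sets $E$ of upper-triangular positions of $B$. Let $\mathcal R_v$ project onto the sets $E$ that meet exactly $v$ rows. Let $\mathcal C_v$ do the same for columns. Define $h^{\rm low}=\mathcal R_{<r}\mathcal C_{<r}h$.

**The high part is small.** The rows of the upper triangle are independent, so Lemma 2 applies to $\mathcal R_v$. It applies to $\mathcal C_v$ for the same reason. Its case $p=1$ shows that $\mathcal R_{<r}$ has norm at most $(8q^{3/2})^r$ on $L^q$. Since $h-h^{\rm low}=\mathcal R_{\ge r}h+\mathcal R_{<r}\mathcal C_{\ge r}h$,
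$$\|h-h^{\rm low}\|_q\le4(64q^3p^{1/2})^r\le K^{-\delta r/10}.$$
Markov's inequality gives
$$\Pr\big(|h-h^{\rm low}|>3K^{-\delta r/10}\big)\le e^{-q}.\tag{8}$$

**The low part has few degrees of freedom.** At most $K^{2r}2^{r^2}$ sets $E$ occur in $h^{\rm low}$. Each has fewer than $r^2$ positions and involves a set $S(E)$ of fewer than $2r$ clusters. Also, $|(g_Z)_E|\le2^{r^2}$. Define
$$\widetilde h_E=\mathbb E_Z\big[(g_Z)_E\,\mathbb 1\{\text{fewer than }u\text{ tables have labels in }S(E)\}\big],$$
and let $\widetilde h$ be the sum of the $\widetilde h_E$ over these $E$. Then $|\widetilde h|\le K^{3r}$. By (7), for every $B$,
$$|h^{\rm low}-\widetilde h|\le K^{2r}4^{r^2}(2rp)^u\le K^{-2r}.$$

On the indicated event, at most $u^2$ node pairs use an entry in $E$. So $\widetilde h_E$ is a polynomial of degree at most $u^2$ in those entries. By symmetry among the clusters, this polynomial depends only on the *type* of $E$, meaning its image under the increasing relabeling of $S(E)$ by $1,2,\dots$. There are at most $2^{4r^2}$ types and $2^{u^2+r^2}$ monomials per type. Hence $\widetilde h$ lies in a linear space that does not depend on $f$ and has dimension $D\le K^{\delta/60}$.

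By Auerbach's lemma, this space has a basis $\psi_1,\dots,\psi_D$ with $|\psi_j|\le1$ in which the coefficients of any element are bounded by its supremum norm. Let the sketch $\mathsf s(B)$ list the values $\psi_j(B)$, rounded to multiples of $K^{-6r}$. It takes at most $(3K^{6r})^D\le\exp(K^{\delta/50})$ values.

Substituting the rounded values into $\widetilde h$ defines a number $a_f(\mathsf s(B))$. It is linear in $f$, and
$$|h^{\rm low}(B)-a_f(\mathsf s(B))|\le2K^{-2r}\qquad\text{for all }B\text{ and all }|f|\le1.\tag{9}$$

**The sketch does not help in estimating $B$.** Fix $\widehat B\in[0,1]^{K\times K}$ and $\Pi$. Each off-diagonal entry has expected absolute error at least $\Delta$, because $\mu$ is its median. By Hoeffding's inequality, the average error is below $\Delta-K^{-1/4}$ with probability $\exp(-\Omega(K^{3/2}))$. A union bound over all sketches and all $K!$ permutations gives the following.

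(∗) Every estimator that depends only on $\mathsf s(B)$ and independent coins has $d_1(\widehat B,B)\ge\Delta-o(1)$ w.h.p.

### C.3 Proof of Part (a)

Fix the algorithm's coins, and answer each call $f$ with $a_f(\mathsf s(B))$. The sequence of calls is then determined by the sketch. For small $c$, at most $\exp(2K^{\delta/50})$ functions occur over all sketches. By (8), (9) and a union bound, w.h.p. all the answers are within $5K^{-\delta r/10}\le\tau$ of the truth. On the exceptional event, answer exactly instead. Now (∗) proves the first claim.

Next, suppose the algorithm outputs a membership rule with expected error $\epsilon$ per node under some $\Pi$. Make $K^2$ further calls, with $f_{ab}$ equal to the average of $Y_{ij}\widehat m_i(a)\widehat m_j(b)$ over $i\ne j$. Then
$$\sum_{a,b}\big|\mathbb E_{P_B}f_{ab}-(\Pi\Sigma Q\Sigma\Pi^\top)_{ab}\big|\le2\epsilon.$$
By (4), and since the answers are accurate to $o(K^{-2})$, this yields an estimate with $d_1\le2(1+\alpha)^2\epsilon+o(1)$. The first claim gives the stated bound on $\epsilon$. ∎

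### C.4 Proof of Part (b)

Take $\delta=1/2$. For each graph $A$, apply the construction to the indicator of $A$. Thus $h_A(B)=P_B(A)$, and $g_{Z,A}$ is a product of factors $B_{ab}^{\,j}(1-B_{ab})^k$ over the entries of $B$. By Jensen's inequality, such a factor has mean at least $\rho^{-(j+k)}$ for a constant $\rho>1$. Choose $c$ so that $n^2\rho^n\le K^{1/4}$.

Let $\bar g_{Z,A}=\mathbb E_Bg_{Z,A}$, and let $\chi$ be the number of tables minus the number of distinct labels. Let $S$ be a set of $v$ rows. At most $n(v+\chi)$ node pairs use these rows.

The function $g_{Z,A}$ is a product of one $[0,1]$-valued factor per row. Its component on $S$ centers the factors in $S$ and averages the others. Therefore
$$|(g_{Z,A})_S|\le\mathbb 1\{S\subseteq\Lambda(Z)\}\,\rho^{n(v+\chi)}\,\bar g_{Z,A}.$$
Both $\chi$ and $\bar g_{Z,A}$ are invariant under relabeling of the clusters. A uniform relabeling puts $S$ inside $\Lambda(Z)$ with probability at most $(n^2/K)^v$. Hence
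$$|(h_A)_S|\le(n^2\rho^n/K)^v\,\mathbb E_Z[\rho^{n\chi}\bar g_{Z,A}].$$

Each of the at most $n^2$ tables repeats an earlier label with conditional probability at most $n^2/K$. So $\mathbb E\rho^{n\chi}\le(1+n^2\rho^n/K)^{n^2}\le2$. Also, $\sum_A\bar g_{Z,A}=1$. By orthogonality of the at most $K^v$ components,
$$\sum_A\|\mathcal R_vh_A\|_2\le2K^{-v/4},$$
and the same bound holds for $\mathcal C_v$. Sum over $v\ge r$, and apply (9) to all $f$ with values $\pm1$. This gives
$$\mathbb E_B\sum_A|P_B(A)-a_A(\mathsf s(B))|\le10K^{-r/4}.$$

Replace $(a_A(\mathsf s))_A$ by a nearest probability vector in $\ell_1$, which at most doubles the error. If $L\le K^{r/5}$, the $L$ blocks can then be coupled, with failure probability $o(1)$, to data generated from $\mathsf s(B)$ and independent coins. Now (∗) applies. ∎

## Appendix D. Proof of Theorem 3

### D.1 Decoding One Block

Let $\mathcal X_t$ be the set of simplex vectors with entries in $\frac1t\mathbb Z$. It has at most $K^t$ elements.

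**Lemma 3.** For every $\epsilon\in(0,1)$ there are $\eta>0$, $t$ and $C$ such that the following holds with probability at least $1-K^{-8}$ when $C\log K\le n\le\log^2K$. Every $X\in\mathcal X_t^n$ that minimizes $\sum_{i<j}(A_{ij}-x_i^\top Bx_j)^2$ to within $\eta n^2$ satisfies $\sum_i\|x_i-m_i\|_1\le\epsilon n$.

*Proof.* Let $\Phi(X)=\sum_{i<j}(m_i^\top Bm_j-x_i^\top Bx_j)^2$ and $t=\lceil1/\eta\rceil$. Following Maurey's argument, let $x_i$ be the average of $t$ draws from $m_i$. This gives $\mathbb E\Phi\le n^2/t$, so some $X$ has $\Phi(X)\le\eta n^2$.

The loss equals $\Phi(X)$ plus a term free of $X$ plus a centered cross term. By Hoeffding's inequality, all cross terms are at most $\eta n^2$ in absolute value, except with probability $2K^{tn}e^{-\eta^2n^2}$. So every near-minimizer has $\Phi(X)\le4\eta n^2$.

Call a coordinate of $m_i$ *heavy* if it is at least $\gamma$. By (3) and Hoeffding's inequality, for small $\gamma$ the total non-heavy mass is at most $\epsilon n/8$, except with probability $K^{-9}$. A node shares a heavy coordinate with an earlier node with conditional probability at most $n/(\gamma^2K)$. So, except with probability $K^{-9}$, the heavy sets are disjoint after ten nodes are discarded.

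Fix such an $M$, and fix $X$ with $\sum_i\|x_i-m_i\|_1>\epsilon n$. The positive parts of $m_i-x_i$ on heavy coordinates sum to more than $3\epsilon n/8$. Hence at least $\epsilon n/5$ nodes have distinct heavy coordinates $k_i$ with
$$m_i(k_i)-x_i(k_i)\ge\beta:=\epsilon\gamma/8.$$
Keep each of these nodes with probability $\beta^2/16$. Then discard any kept node $i$ for which the sum of $(m_i+x_i)(k_j)$ over the other kept nodes $j$ exceeds $\beta^2/4$. By Markov's inequality, some outcome leaves a set $I$ of at least $\beta^2\epsilon n/160$ nodes.

Let $d=\binom{|I|}2$, and condition on all entries of $B$ except $B_{k_ik_j}$ for $\{i,j\}\subseteq I$. The $d$ residuals $m_i^\top Bm_j-x_i^\top Bx_j$ are an affine function of these $d$ entries. Row $\{i,j\}$ of its matrix contains the diagonal term
$$m_i(k_i)m_j(k_j)-x_i(k_i)x_j(k_j)\ge\beta^2,$$
and its remaining terms total at most $\beta^2/2$ in absolute value. By Gershgorin's theorem, the determinant has modulus at least $(\beta^2/2)^d$.

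The residual vector therefore has density at most $(2/(\beta^2|I_0|))^d$. A ball of radius $2\sqrt\eta\,n$ in $\mathbb R^d$ has volume at most $(8\pi e\eta n^2/d)^{d/2}$. Neither $\beta$ nor the lower bound on $d/n^2$ depends on $\eta$. So for small $\eta$ we get $\Pr(\Phi(X)\le4\eta n^2)\le e^{-d}$. For large $C$, a union bound over the $K^{tn}$ choices of $X$ finishes the proof. ∎

Now suppose $d_\infty(\widehat B,B)\le\eta/2$. Cut the blocks into pieces with between $\lceil C\log K\rceil$ and $2\lceil C\log K\rceil$ nodes. On each piece, minimize the loss with $\widehat B$ in place of $B$. This takes time $K^{O(\log K)}$ per piece.

After one common permutation, every output is a near-minimizer in the sense of Lemma 3. The expected fraction of pieces on which the lemma fails is at most $K^{-8}$. So ${\rm err}(\widehat M)\le2\epsilon$ w.h.p. Together with Theorem 1, this proves (a) after rescaling $\epsilon$. It also reduces (b) to estimating $B$ to an arbitrarily small constant accuracy.

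### D.2 Polynomially Many Blocks

Use a set $S$ of $n_1=\lceil C\log K\rceil$ nodes and two further nodes $i,j$ from each block. Call a symmetric matrix $B\in[0,1]^{K\times K}$ *decodable* if there is a map from the graph $A_S$ to a matrix $U\in[-1,1]^{n_1\times K}$ with the following property. Under $B$, with probability at least $1-K^{-6}$, the matrix $U_0=M_S^\top Q$ satisfies
$$\max_k\|(U-U_0)e_k\|_1\le\epsilon n_1,\qquad \|U_0^\top U_0/(\kappa n_1)-I\|_{\max}\le\epsilon.\tag{10}$$
The random $B$ is decodable w.h.p., with $U=X^\top Q$ for a least squares solution $X$. The first condition follows from Lemma 3 and Markov's inequality. The second follows from (4) and Hoeffding's inequality.

**Lemma 4.** Let $\epsilon$ be small. If $B$ and $B'$ are decodable and their laws on $n_1+2$ nodes are within $K^{-2.2}$ in total variation, then $d_\infty(B',B)=O(\epsilon)$, with a constant independent of $\epsilon$.

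*Proof.* Write $\approx$ for equality up to $O(\epsilon)$ in every entry. Let $U,U'$ be the two decoded matrices, and let $y_i=(Y_{li})_{l\in S}$. Put
$$R=\frac{U'^\top U}{\kappa n_1},\qquad z_i=\frac{U^\top y_i}{\kappa n_1},\qquad z_i'=\frac{U'^\top y_i}{\kappa n_1}.$$
The matrix $R$ has bounded entries and depends only on $A_S$. Under $B$, given the memberships and $A_S$, the vector $y_i$ has independent entries and mean $U_0m_i$. The analogous statement holds under $B'$. By (10) and Hoeffding's inequality, the following hold for both $i$ and $j$ with probability $1-O(K^{-6})$:
$$\text{under }B:\ z_i\approx m_i,\ z'_i\approx Rm_i;\qquad\text{under }B':\ z_i'\approx m_i',\ z_i\approx R^\top m_i'.\tag{11}$$

Let $\omega=(A_S,y_i,y_j)$. Let $b(\omega)$ and $b'(\omega)$ be the conditional means of $A_{ij}$ in the two models. Call $\omega$ *regular* if it is possible in both models, $|b(\omega)-b'(\omega)|\le\epsilon$, and each model gives its part of (11) conditional probability at least $1-\epsilon$. By the total variation bound and Markov's inequality, $\omega$ is irregular under $B$ with probability $o(K^{-2})$.

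Fix a value of $A_S$ such that, conditionally on it, irregularity or failure of (11) has probability $o(K^{-2})$ under $B$. This fixes $R$. The vectors $m_i,m_j$ are independent of $A_S$. So by (3), for every $k,l$ there is a regular $\omega$ with this $A_S$ and with $z_i\approx e_k$, $z_j\approx e_l$.

For this $\omega$, take any $m_i,m_i'$ satisfying (11). Then $\|m_i-e_k\|_1=O(\epsilon)$, so $m_i'\approx Re_k$. Therefore
$$\|m_i'\|_\infty\ge\|m_i'\|_2^2\approx\langle m_i',Re_k\rangle\approx z_i(k)\approx1.$$
Thus $m_i'$ is $O(\epsilon)$-close in $\ell_1$ to a vertex $e_{\pi(k)}$. The index $\pi(k)$ is determined by $Re_k\approx e_{\pi(k)}$. Also $R^\top e_{\pi(k)}\approx e_k$, so $\pi$ is a permutation. The same reasoning applies to node $j$, and we obtain
$$B_{kl}\approx b(\omega)\approx b'(\omega)\approx B'_{\pi(k)\pi(l)}.\qquad∎$$

Take a $K^{-3}$-net, in $\|\cdot\|_{\max}$, of the decodable matrices, consisting of decodable matrices. It has $\mathcal N=\exp(O(K^2\log K))$ elements. One of them has a law within $O(n_1^2K^{-3})$ of the true law.

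Yatracos's minimum distance estimator [19, Ch. 6] selects a candidate whose expected total variation error is at most three times the best error plus $O(\sqrt{\log\mathcal N/L})$. For $L\ge K^7$, this is $o(K^{-2.2})$. By Markov's inequality and Lemma 4, $d_\infty(\widehat B,B)=O(\epsilon)$ w.h.p. This proves (b). ∎

## Appendix E. Proof of Proposition 1

Let $S$ consist of $n_1=\lceil C_1\log K\rceil$ nodes that are compared with all the others, and define $y_i$ as above. The second condition in (10) holds w.h.p. By Hoeffding's inequality, for each pair $i\ne j$ outside $S$,
$$g_{ij}:=\frac{y_i^\top y_j}{\kappa n_1}=\langle m_i,m_j\rangle\pm2\epsilon,$$
except with probability $K^{-5}$.

Take $\lceil C_2K\log K\rceil$ nodes outside $S$. By (3), w.h.p. every cluster $k$ has at least $\log K$ of them with $m_i(k)\ge1-\epsilon$. Keep a node if $g_{ij}\ge1-4\epsilon$ for some other node $j$ in this set. This keeps all the nodes just counted, and every kept node has $\|m_i\|_\infty\ge1-6\epsilon$. The relation $g_{ij}>1/2$ then sorts the kept nodes by dominant cluster.

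For (a), average $A_{ij}$ within and between the resulting groups. These entries were not used in the sorting, and each average has $\Omega(\log^2K)$ terms. So every entry of $B$ is recovered to within $O(\epsilon)$.

For (b), choose a node $q_k$ from each group. For all but a vanishing fraction of the nodes $i$, we have $g_{iq_k}=m_i(k)\pm O(\epsilon)$ for every $k$. Set the estimates below $\sqrt\epsilon$ to zero. The $\ell_1$ error is then at most $O(\sqrt\epsilon)$ plus the mass of $m_i$ on coordinates below $2\sqrt\epsilon$. By (3), the average error is $O(\sqrt\epsilon)$ w.h.p. Rescaling $\epsilon$ completes the proof. ∎
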